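# Exact asymptotics of look-ahead bias in the least squares Monte Carlo algorithm for pricing Bermudan options

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares Monte Carlo (LSM) price of a Bermudan option contains look-ahead bias, which Woo, Liu, and Choi (2024) measure with their leave-one-out (LOOLSM) algorithm. For $M$ regressors and $N$ paths, they bound the mean bias by $\varepsilon+r_\varepsilon M/N$, using a modified algorithm, and observe numerically that it is proportional to $M/N$. When the exercise boundary is regular, we remove the $\varepsilon$ and find the exact leading term, uniformly in $M\le N^{1/3-\delta}$. The result covers the unmodified LOOLSM algorithm and the two-pass method. For the Black–Scholes put with a growing cosine basis, $N/M$ times the bias measured in a single simulation converges to an explicit positive constant.

**Keywords:** Bermudan option, Least squares Monte Carlo, Look-ahead bias, Leave-one-out cross-validation, Exercise boundary

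## 1. Introduction

Options with early exercise rights on several risk factors are usually priced by simulation. The standard tool is the LSM algorithm of Longstaff and Schwartz (2001), which learns an exercise rule by backward regression and values it on the same paths. Each exercise decision therefore depends slightly on the future of its own path. The resulting error is called look-ahead bias.

### 1.1. Look-ahead bias in the LSM method

General convergence results do not isolate this bias. Clément, Lamberton, and Protter (2002) prove a central limit theorem for a fixed basis, and Zanger (2020) bounds the error when one set of paths is reused. Both work at a coarser scale than $1/N$. Belomestny (2011) obtains faster rates under a boundary condition, but for prices computed on fresh paths. Carriere (1996) predicts a high-side bias of order $1/N$. Fries (2008), Kan and Reesor (2012), and Boire (2022) build corrections from approximations of the local bias.

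The closest work is Woo, Liu, and Choi (2024), hereafter WLC. They define the bias $\hat B$ as the LSM price minus the LOOLSM price. Their Theorem 1 states that the path-wise bias is $O_p(M/N)$, that $\mathbb E\hat B\le\varepsilon+r_\varepsilon M/N$ for every $\varepsilon>0$, and that $\hat B\to0$ in probability.

Since $r_\varepsilon$ is not controlled, the second statement amounts to $\limsup_N\mathbb E\hat B\le0$ for a fixed basis. The theorem also concerns a modified LOOLSM algorithm, in which corrected decisions never enter the regressions at earlier dates. WLC find a linear law in their experiments and point out that their theorem does not imply it.

### 1.2. Contribution of this study

Under regularity conditions, Theorem 1 below strengthens all three statements. It bounds the $L^2$ norm of the bias by $CM/N$, identifies the leading term of its mean, and gives a concentration estimate. The number of regressors may grow with $N$. The theorem applies to the actual LOOLSM algorithm, and it also gives the mean gap between the in-sample and two-pass prices. Corollary 1 then establishes the linear law for the Black–Scholes put, with every hypothesis verified.

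Our conditions are stronger than those of WLC. Proposition 1 shows that some strengthening is necessary, because the rate $M/N$ is false under their assumptions alone.

First-order optimism formulas have a long history for one-stage decisions. McLachlan (1976), Schervish (1981), and Efron (1986) study the apparent error rate of classifiers, and Iyengar, Lam, and Wang (2023) treat data-driven optimization through influence functions. Our constants belong to this family. The added difficulty is that each regression takes as its response a discontinuous function of all regressions at later dates. To our knowledge, no such expansion has been proved for the LSM recursion.

Section 2 defines the algorithms, Section 3 states the results, Section 4 works through three cases, and Section 5 concludes. The proofs are in the appendices.

## 2. Method

We use the following notation, and drop the date index $[i]$ when it is clear.

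- The states $S^{[1]},\dots,S^{[I]}$ at the exercise dates form a Markov chain on a Borel space. The number $I\ge2$ is fixed. The simulated paths $S_n$, $1\le n\le N$, are independent copies.
- $Z^{[i]}(s)$ is the discounted payout. At $i<I$, exercise is allowed on a set $\mathcal E^{[i]}$, such as the whole space or the in-the-money region.
- $x^{[i]}(s)\in\mathbb R^M$ is the vector of linearly independent regressors. Least squares depends only on their span, so we normalize $\mathbb E[xx^\top]=\mathrm{Id}$. In-the-money regression corresponds to regressors that vanish outside $\mathcal E$.
- $H(s,u)=x(s)\cdot x(u)$, and $h(s)=H(s,s)$ is the population leverage. Its mean is $M$.
- $Q^{[i]}F(s')=\mathbb E[F(S^{[i]})\mid S^{[i+1]}=s']$ is the backward transition kernel.

Every algorithm starts from $Y_n^{[I]}=Z_n^{[I]}$ and sets
$$
Y_n^{[i]}=Z_n^{[i]}+a_n^{[i]}\big(Y_n^{[i+1]}-Z_n^{[i]}\big). \tag{1}
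$$
Here $a_n=0$ if $S_n\in\mathcal E$ and a score $\Psi_n(S_n)$ is negative, and $a_n=1$ otherwise. The price is $\hat V=N^{-1}\sum_nY_n^{[1]}$. If a regression is singular, any decision may be used.

### 2.1. The LSM algorithm

Put $x_m=x(S_m)$ and
$$
G_n=\sum_{m\ne n}x_mx_m^\top,\qquad b_n=G_n^{-1}\sum_{m\ne n}x_mY_m^{[i+1]},\qquad \ell_n(s)=x(s)^\top G_n^{-1}x(s).
$$
By the Sherman–Morrison formula, the full regression predicts $(x_n\cdot b_n+\ell_n(S_n)Y_n^{[i+1]})/(1+\ell_n(S_n))$ on path $n$. LSM is therefore (1) with the score
$$
\Psi_n(s)=x(s)\cdot b_n-Z(s)+\ell_n(s)\big(Y_n^{[i+1]}-Z(s)\big). \tag{2}
$$
This is the identity behind Lemma 1 of WLC, arranged so that the function $\Psi_n$ does not involve $S_n^{[i]}$.

The population version of LSM is marked by a bar. Starting from $\bar Y^{[I]}=Z^{[I]}$, define
$$
\beta=\mathbb E\big[x\,\bar Y^{[i+1]}\big],\qquad \bar C=x\cdot\beta,\qquad g=\bar C-Z,\qquad e=\bar Y^{[i+1]}-\bar C(S^{[i]}).
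$$
The score $g$ gives the decision $\bar a(s)$, and (1) gives $\bar Y^{[i]}$. Note that $\mathbb E[xe]=0$.

### 2.2. The LOOLSM algorithm

LOOLSM (loo) uses the score $x(s)\cdot b_n-Z(s)$, with $b_n$ computed from its own cash flows. The modified algorithm analyzed by WLC (mod) uses the same score, but computes $b_n$ from the LSM cash flows. The two-pass method (two) runs LSM on $N$ further independent paths and applies the fitted rule to the original ones.

## 3. Convergence rate of look-ahead bias

### 3.1. Measuring look-ahead bias

For $\star\in\{\mathrm{loo},\mathrm{mod},\mathrm{two}\}$, let
$$
B_{n,\star}^{[i]}=Y_{n,\mathrm{lsm}}^{[i]}-Y_{n,\star}^{[i]},\qquad \hat B_\star=\hat V_{\mathrm{lsm}}-\hat V_\star .
$$
The theorem of WLC concerns $\hat B_{\mathrm{mod}}$. Practitioners compute $\hat B_{\mathrm{loo}}$ or $\hat B_{\mathrm{two}}$.

### 3.2. Main result

The form of the answer can be seen at the last regression date. Near the exercise boundary, the LSM and LOOLSM scores differ by about $he/N$. A decision is reversed when $g(S_n)$ falls in an interval of that length, and a reversal is worth $|e|$. This suggests a boundary integral of $he^2/N$. At earlier dates, the reversals also move the regression itself, by an amount of the same order.

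We consider a family of bases indexed by $M$, which may consist of a single basis. Fix a weight $W\ge1$ such that each $W(S^{[i]})$ has all moments. For a function of one or more states, $F\lesssim a$ means $|F|\le Ca\prod W(\cdot)^C$. The product runs over the state arguments, and $C$ does not depend on $M$.

**Assumption 1.** We have $Z\lesssim1$, $\bar C\lesssim1$, $h\lesssim M$, and $QW^p\lesssim1$ for every $p$.

The next assumption says that $g$ crosses zero transversally and that the state has a regular conditional density across the boundary $\Gamma=\{s\in\mathcal E:g(s)=0\}$.

**Assumption 2.** There is $c>0$, independent of $M$, such that the following holds at each $i<I$ for the band $\mathcal N=\{s\in\mathcal E:|g(s)|\le c\}$. There are a measurable map $\gamma:\Gamma\times[-c,c]\to\mathcal N$ with $\gamma(y,0)=y$ and $g(\gamma(y,t))=t$, a probability kernel $\lambda$, and a measurable $q\ge0$ such that, for all $F\ge0$,
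$$
Q(F1_{\mathcal N})(s')=\int_\Gamma\int_{-c}^cF(\gamma(y,t))\,q(y,t,s')\,dt\,\lambda(s',dy). \tag{3}
$$
Uniformly in $t$, and for every $p$:

(a) $\lambda W^p$, $q$, and $W(\gamma(y,t))$ are $\lesssim1$.

(b) The $t$-derivatives of $q$, $W(\gamma)$, and $Z(\gamma)$ are $\lesssim M$, and $\partial_t^kx(\gamma)\lesssim M^{k+1/2}$ for $k=1,2$.

(c) If $i\ge2$, then $\int W(s)^p\,|Q^{[i-1]}(\gamma(y,t),ds)-Q^{[i-1]}(y,ds)|\lesssim|t|$.

An empty band is allowed, and all boundary terms at that date are then zero.

**Assumption 3.** For $k=0,1$, the function $H_k=M^{-k}\partial_t^kH(\gamma(y,t),\cdot)$ satisfies $QH_k\lesssim1$ and $Q(H_k^2)\lesssim M$, uniformly in $t$.

For a fixed basis, Assumption 3 follows from the other two.

To define the constants, introduce the boundary integral
$$
\langle F\rangle_i=\mathbb E\int F(y,S^{[i+1]},\dots,S^{[I]})\,q(y,0,S^{[i+1]})\,\lambda(S^{[i+1]},dy).
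$$
Inside the brackets the date-$i$ state is $y$, so $e=\bar Y^{[i+1]}-Z(y)$. In a smooth model with state density $p_i$, this is the surface integral of $\mathbb E[F\mid S^{[i]}=y]\,p_i(y)/|\nabla g(y)|$ over $\Gamma$.

For a function $f$ of the date-$i$ state, put
$$
\Lambda^{[i]}f=\langle f\,e\,x\rangle_i\in\mathbb R^M,\qquad T^{[i]}f=Q\big(\bar af+x\cdot\Lambda^{[i]}f\big).
$$
Starting from $\pi^{[1]}=f^{[1]}=1$, let
$$
\pi^{[i+1]}=Q(\bar a\,\pi^{[i]}),\qquad f^{[i+1]}=T^{[i]}f^{[i]}.
$$
Thus $\pi^{[i]}(s)$ is the probability that the option is still alive, given $S^{[i]}=s$. Define also the path functionals
$$
\mathcal L^{[I]}f=0,\qquad \mathcal L^{[i]}f=e^{[i]}\,x(S^{[i]})\cdot\Lambda^{[i]}f+\mathcal L^{[i+1]}T^{[i]}f .
$$
The three constants are
$$
\begin{gathered}
\kappa_{\mathrm{mod}}=\sum_{i<I}\langle\pi^{[i]}h\,e^2\rangle_i,\qquad
\kappa_{\mathrm{loo}}=\sum_{i<I}\langle f^{[i]}h\,e^2\rangle_i,\\
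\kappa_{\mathrm{two}}=\kappa_{\mathrm{mod}}+\sum_{i<I}\big\langle\pi^{[i]}e\;\mathcal L^{[i+1]}[QH(y,\cdot)]\big\rangle_i .
\end{gathered} \tag{4}
$$
Finally, let
$$
\rho=\max_{i<I}\ \sup\big\{|\langle u\,e\rangle_i|:\ u=u(y),\ \langle u^2\rangle_i\le1\big\}.
$$
This is the $L^2$ size, on the boundary, of the approximation error $\mathbb E[\bar Y^{[i+1]}\mid S^{[i]}=y]-\bar C(y)$.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $\delta,\varepsilon>0$. There is a constant $C$, independent of $M$ and $N$, such that the following hold whenever $M\le N^{1/3-\delta}$. Write $\eta=\sqrt{M^3/N}$.*

*(i) For $\star\in\{\mathrm{loo},\mathrm{mod}\}$,*
$$
\mathbb P\big(B_{n,\star}^{[i]}\ne0\big)\le C\frac MN,\qquad \|\hat B_\star\|_2\le C\frac MN .
$$

*(ii) For $\star\in\{\mathrm{loo},\mathrm{mod},\mathrm{two}\}$,*
$$
\Big|\,\mathbb E\hat B_\star-\frac{\kappa_\star}N\Big|\le CN^\varepsilon\eta\,\frac MN,\qquad |\kappa_\star|\le CM,\qquad |\kappa_\star-\kappa_{\mathrm{mod}}|\le C\rho M .
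$$

*(iii) For $\star\in\{\mathrm{loo},\mathrm{mod}\}$,*
$$
\Big\|\hat B_\star-\frac{\kappa_{\mathrm{mod}}}N\Big\|_2\le C\Big(\frac1{\sqrt M}+\rho+N^\varepsilon\sqrt\eta\Big)\frac MN .
$$

Since $\eta\le N^{-3\delta/2}$, the remainder in (ii) is $o(M/N)$ for small $\varepsilon$. For a fixed basis it is $O(N^{-3/2+\varepsilon})$. Part (ii) also supports the use of LOOLSM in place of a second simulation: if $\rho\to0$, the mean LOOLSM and two-pass prices agree up to $o(M/N)$.

The proof, in Appendix A, reads the simulation backward in time. Given all states after date $i$, the responses of every algorithm are fixed numbers, while the date-$i$ states are still independent. The effect of a reversed decision then becomes a one-dimensional integral across the boundary.

The next result describes what remains true under the assumptions of WLC. It is proved in Appendix B.

**Proposition 1.** *Fix $M$. Assume only that the payouts and regressors are in $L^2$ and that $\mathbb P(S^{[i]}\in\Gamma)=0$ for $i<I$.*

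*(i) Both $\hat B_{\mathrm{loo}}$ and $\hat B_{\mathrm{mod}}$ tend to zero in $L^1$.*

*(ii) For every $\alpha\in(0,1)$ there is such a model, with $M=1$, in which $\mathbb E\hat B_{\mathrm{loo}}=\mathbb E\hat B_{\mathrm{mod}}\ge c_0N^{-(1+\alpha)/2}$ for some $c_0>0$.*

## 4. Examples

### 4.1. Bermudan options under the Black–Scholes model

**Case 1: Single-stock put with a growing basis.** Let the stock follow a geometric Brownian motion with rate $r>0$ and no dividends. Take $Z^{[i]}(s)=e^{-rt_i}(K-s)^+$ and $\mathcal E=(0,K)$, with $0<t_1<\dots<t_I$. Let $p_i$ and $F_i$ be the density and distribution function of $S^{[i]}$. The regressors are
$$
1\quad\text{and}\quad\sqrt2\cos\big(k\pi F_i(s)\big),\qquad 1\le k<M .
$$
A star marks the optimal rule: $s_i^*$ is its exercise threshold, $C_*$ its continuation value, $Y_*$ its cash flow, and $\pi_*$ its conditional survival probability.

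**Corollary 1.** *Assumptions 1–3 hold for all large $M$. If $M\to\infty$ and $M\le N^{1/3-\delta}$, then*
$$
\frac NM\hat B_{\mathrm{loo}}\to\kappa_*\quad\text{and}\quad\frac NM\hat B_{\mathrm{mod}}\to\kappa_*\quad\text{in }L^2,\qquad \frac NM\,\mathbb E\hat B_{\mathrm{two}}\to\kappa_*,
$$
*where*
$$
\kappa_*=\sum_{i<I}\frac{\pi_*^{[i]}(s_i^*)\;p_i(s_i^*)\;\mathrm{Var}\big(Y_*^{[i+1]}\mid S^{[i]}=s_i^*\big)}{\big(C_*^{[i]}-Z^{[i]}\big)'(s_i^*)}\in(0,\infty).
$$

The proof is in Appendix B.

**Case 2: Several assets with a fixed basis.** Let the prices be geometric Brownian motions with nonsingular covariance. Put $W(s)=1+\sum_j(s_j+1/s_j)$, and let $D$ be the radial derivative $\sum_js_j\partial_j$. Suppose that $x,Z\lesssim1$, and that $D^kx,D^kZ\lesssim1$ on the band for $k=1,2$. This allows polynomial regressors with basket or best-of payouts and in-the-money exercise.

Suppose also that each ray from the origin meets the band in at most $L$ segments, and that on each segment $g$ runs through $[-c,c]$ with $|Dg|\ge c$. For a single-stock put with polynomial regressors, it suffices that the zeros of $g$ in $[0,K]$ are simple and interior.

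Then Assumptions 1–3 hold. Let $\gamma$ run along the segments. Given $S^{[i+1]}$ and the ray through $S^{[i]}$, the logarithmic position on the ray has a Gaussian density $\varphi$ of fixed variance. Take $\lambda$ to be $1/L$ times the expected counting measure of the crossing points, and $q=L\varphi/|Dg|$. Any missing mass of $\lambda$ is placed at a fixed point of $\Gamma$, where $q$ is reduced accordingly. This gives (3), (a), and (b). Condition (c) and the bound on $QW^p$ hold because, in log-prices, $Q$ is Gaussian with affine mean and fixed covariance.

Hence $\mathbb E\hat B_\star=\kappa_\star/N+O(N^{-3/2+\varepsilon})$. The crossing condition concerns the fitted function $g$, and we have not checked it for the parameter sets of WLC.

### 4.2. A model in which the constants differ

**Case 3: Three dates and one regressor.** Let $(S^{[1]},S^{[2]})$ have density $\frac14(1-s_2\cos\pi s_1)$ on $[-1,1]^2$, and let $S^{[3]}$ be independent and uniform on $[-1,1]$. Take $x=1$, $Z^{[1]}=\frac14+s$, $Z^{[2]}=Z^{[3]}=s$, and unrestricted exercise.

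Then $g(s)=-s$ at both dates, the assumptions hold with $W=1$, and $\langle F\rangle_i=\frac12\mathbb E[F\mid S^{[i]}=0]$. Integration gives
$$
\langle e\rangle_1=-\tfrac1{12},\quad\langle e^2\rangle_1=\tfrac5{32},\quad\langle e\rangle_2=0,\quad\langle e^2\rangle_2=\tfrac16,\quad\pi^{[2]}(0)=\tfrac12 .
$$
Therefore $\kappa_{\mathrm{mod}}=\kappa_{\mathrm{two}}=\frac{23}{96}$ and $\kappa_{\mathrm{loo}}=\frac{23}{96}-\frac1{72}$. The mean LOOLSM price exceeds the mean two-pass price by $(1+o(1))/(72N)$. With an inadequate basis, the modification made by WLC can thus change the leading term.

## 5. Conclusion

At a regular exercise boundary, look-ahead bias has an explicit first-order term. When the basis approximates well, that term is the boundary integral of leverage times residual variance, weighted by survival and divided by $N$. For the Black–Scholes put with a cosine basis, this proves the proportionality to $M/N$ that WLC observed in their experiments. Our constants depend on the number of exercise dates, and the range $M\ge N^{1/3}$ is not covered.

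## Appendix A. Proof of Theorem 1

We fix conventions, prove three lemmas, and then prove the theorem. Put $\sigma=\sqrt{M/N}$, so that $\eta=M\sigma$. We may assume that $N$ is large.

**Size notation.** We use a version of the stochastic domination notation of Erdős, Knowles, and Yau (2013). Write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_p\le C_{p,\varepsilon}N^\varepsilon a$ for all $p$ and $\varepsilon>0$, uniformly in $M$ and in the path indices. This relation is preserved by products, conditional expectations, and maxima over polynomially many indices.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. All variables below are $\prec N^C$. For them, and for $a\ge N^{-C}$, the relation $X\prec a$ is equivalent to $|X|\le N^\varepsilon a$ w.o.p. for every $\varepsilon$.

**Standard inequalities.** We use three.

- *Rosenthal (1970).* For independent centered $X_m$ and $p\ge2$, $\mathbb E|\sum X_m|^p\le C_p[(\sum\mathbb EX_m^2)^{p/2}+\sum\mathbb E|X_m|^p]$. Hence a sum of $O(N)$ conditionally independent centered terms, each $\prec a$ and with total conditional variance $\prec v$, is $\prec\sqrt v+a$.
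- *Matrix Bernstein (Tropp, 2012).* If $v_m\in\mathbb R^M$ are i.i.d. with $|v_m|^2\le L$ and $\|\mathbb Evv^\top\|\le1$, then $\mathbb P(\|N^{-1}\sum v_mv_m^\top-\mathbb Evv^\top\|>t)\le2Me^{-Nt^2/(4L)}$ for $0<t\le1$.
- *Vapnik–Chervonenkis (see Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1).* Suppose a class of sets picks out at most $\mathbb S$ subsets of any $2N$ points. With probability at least $1-\alpha$, every set $A$ in the class contains at most $2N\,\mathbb P(A)+4\log(4\mathbb S/\alpha)$ of $N$ i.i.d. points.

**The four runs.** Add an independent path $0$. Realize the two-pass method as LSM trained on $\{0,2,\dots,N\}$. In this run, the sums defining $G_n$ and $b_n$ range over that set with $n$ removed. Apply both LSM runs to all $N+1$ paths, omitting the last term of (2) for the path outside the training set. With this coupling, $\mathbb E\hat B_{\mathrm{two}}=\mathbb EB_{1,\mathrm{two}}^{[1]}$.

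Truncation at $|x|^2\le N^\varepsilon M$ and the matrix Bernstein inequality give $\|G_n/N-\mathrm{Id}\|\prec\sigma$. We replace an inverse Gram matrix by $0$ whenever the smallest eigenvalue is below $N/2$. W.o.p. this changes no run. Cash flows are bounded by $\max_j|Z^{[j]}|$, so the conclusions are unaffected. We now have
$$
\|NG_n^{-1}-\mathrm{Id}\|\prec\sigma. \tag{A.1}
$$

**Conditioning.** Fix a date $i<I$. Without superscripts, $S_n,x_n,a_n,e_n$ refer to date $i$, while $Y_n,\bar Y_n,B_n$ refer to date $i+1$. Let $\mathcal F$ be generated by all states after date $i$. In every run the $Y_n$ are $\mathcal F$-measurable. By the Markov property, the $S_n$ are independent given $\mathcal F$, with laws $Q(S_n^{[i+1]},\cdot)$.

At each date, attach to path $n$ an auxiliary point $y_n\sim\lambda(S_n^{[i+1]},\cdot)$, drawn independently given the paths. Write $\gamma_n(t)=\gamma(y_n,t)$ and $q_n(t)=q(y_n,t,S_n^{[i+1]})$.

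Let $\mathcal G_n$ be generated by $\mathcal F$ and by all other paths with their auxiliary points. The function $\Psi_n$ is $\mathcal G_n$-measurable. For any $\mathcal G_n$-measurable function $F$, (3) gives
$$
\mathbb E[F(S_n)1_{\mathcal N}(S_n)\mid\mathcal G_n]=\mathbb E\Big[\int_{-c}^cF(\gamma_n(t))\,q_n(t)\,dt\ \Big|\ \mathcal G_n\Big]. \tag{A.2}
$$
Define
$$
[F]_n=\sup_t\big(|F(\gamma_n(t))|+M^{-1}|\partial_tF(\gamma_n(t))|\big).
$$
Then $[x]_n\prec\sqrt M$, $[Z]_n\prec1$, and $[\ell_n]_n\prec M/N$. Applying (A.2) to the indicator of $\{|F|>N^\varepsilon a\}$ shows that
$$
[F]_n\prec a\quad\Longrightarrow\quad F(S_n)1_{\mathcal N}(S_n)\prec a. \tag{A.3}
$$

**Lemma 1.** *The following hold in every run.*

*(i) Let $u_m\prec1$ be $\mathcal F$-measurable, with $\#\{m:u_m\ne0\}\prec A$ for some $A\ge M$. Then $[x^\top G_n^{-1}\sum_mx_mu_m]_n\prec A/N$.*

*(ii) $|b_n-\beta|\prec\sqrt M\sigma$ and $[\Psi_n-g]_n\prec\sigma$.*

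*(iii) For each $\varepsilon$, w.o.p. $a_n=\bar a(S_n)$ unless $S_n\in\mathcal N$ and $|g(S_n)|\le N^\varepsilon\sigma$. Consequently,*
$$
\mathbb P(a_n\ne\bar a(S_n)\mid\mathcal G_n)\prec\sigma,\qquad\mathbb P\big(Y_n^{[i]}\ne\bar Y_n^{[i]}\big)\prec\sigma,\qquad\#\{n:Y_n^{[i]}\ne\bar Y_n^{[i]}\}\prec N\sigma .
$$

**Proof.** (i) We have $|\sum x_mu_m|\prec\sqrt MA$. By (A.1), replacing $G_n^{-1}$ by $\mathrm{Id}/N$ therefore costs $O_\prec(\eta A/N)$. It remains to bound $\sum_mH_k(S_m)u_m$ for $k=0,1$, with $y=y_n$.

Condition on $\mathcal F$ and $y_n$. By Assumption 3, the mean of this sum is $\prec A$ and its variance is $\prec MA$. Each term is $\prec M$. Rosenthal's inequality gives the bound $A$ for each $t$. A polynomially fine grid and Assumption 2(b) make the bound uniform in $t$.

We prove (ii) and (iii) together by backward induction, starting from $Y_n^{[I]}=\bar Y_n^{[I]}$.

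(ii) Write $b_n-\beta=G_n^{-1}U_n$, where
$$
U_n=\sum_{m\ne n}x_me_m+\sum_{m\ne n}x_m(Y_m-\bar Y_m)
$$
and the $Y_m$ are the responses used by the run. The first sum has norm $\prec N\sigma$, by Rosenthal's inequality in each coordinate. The second has norm $\prec\sqrt MN\sigma$ by induction. This bounds $b_n-\beta$.

By (i) with $A=N\sigma$, the second sum contributes $O_\prec(\sigma)$ to $[\Psi_n-g]_n$. For the first sum, the variables $H_k(S_m)e_m$, $m\ne n$, are i.i.d. and centered given $y_n$. Their variance is $\prec M$, because truncating $e$ gives $\mathbb E[(v\cdot x)^2e^2]\le C_\varepsilon N^\varepsilon|v|^2$ for every vector $v$. Their sum is thus $\prec N\sigma$, uniformly in $t$ as before, and the error from (A.1) is smaller. The last term of (2) contributes $O_\prec(M/N)$.

(iii) By (ii), $\Psi_n(S_n)-g(S_n)\prec\eta$. So w.o.p. the two scores have the same sign when $|g(S_n)|>c$. On $\mathcal N$, use (ii) and (A.3).

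By (A.2), the event $\{S_n\in\mathcal N,\ |g(S_n)|\le N^\varepsilon\sigma\}$ has conditional probability $\prec N^\varepsilon\sigma$. These events are independent over $n$. The three consequences follow from this, the binomial tail bound, and the induction hypothesis. ∎

We record the effect of changing a few observations. Let a second regression have Gram matrix $G'$ and coefficient $b'=\beta+G'^{-1}U'$, where $\|G'-G_n\|\prec M$ and $|U'|\prec\sqrt MN\sigma$. Then $\|G'^{-1}-G_n^{-1}\|\prec M/N^2$. With $\ell'=x^\top G'^{-1}x$, this gives
$$
[\ell'-\ell_n]_n\prec\frac{M^2}{N^2},\qquad\big[x\cdot(b'-b_n)-x^\top G_n^{-1}(U'-U_n)\big]_n\prec\frac{\eta M}N. \tag{A.4}
$$
Also, by (A.1),
$$
|v|\prec M^{3/2}\quad\Longrightarrow\quad[Nx^\top G_n^{-1}v-x\cdot v]_n\prec\eta M. \tag{A.5}
$$

From now on, unprimed quantities belong to LSM and primed ones to the run $\star$. For $1\le n\le N$, put $\phi_n=\Psi_n-\Psi_n'$ and $\chi_n=1\{B_n\ne0\}$. Let $r_1=Y_1-\bar C(S_1)$ and, in the two-pass run, $r_0=Y_0'-\bar C(S_0)$. Define
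$$
w=0\ \ (\mathrm{mod}),\qquad w=\sum_{m\ge1}x_mB_m\ \ (\mathrm{loo}),\qquad w=\sum_{m\ge2}x_mB_m-x_0r_0\ \ (\mathrm{two}).
$$
Recursion (1) gives
$$
B_n^{[i]}=(a_n-a_n')\big(Y_n-Z(S_n)\big)+a_n'B_n. \tag{A.6}
$$

**Lemma 2.** *At each date, $\#\{n:B_n^{[i]}\ne0\}\prec M$ and $[\phi_n]_n\prec M/N$. Moreover,*
$$
N\phi_n(y_n)=\theta_n+x(y_n)\cdot w+O_\prec(\eta M)+\chi_nO_\prec(M). \tag{A.7}
$$
*Here $\theta_n=h(y_n)(Y_n-Z(y_n))$, except that $\theta_n=H(y_n,S_1)r_1$ when $\star=\mathrm{two}$ and $n\ge2$.*

**Proof.** The count is zero at date $I$. Assume its bound at date $i+1$, so that $|w|\prec M^{3/2}$.

For mod, $\phi_n=\ell_n(Y_n-Z)$. For loo, there is the additional term $x^\top G_n^{-1}\sum_{m\ne n}x_mB_m$. For two, we apply (A.4) with
$$
U_n-U_n'=\sum_{m\ge2,\ m\ne n}x_mB_m-x_0r_0+1\{n\ge2\}\,x_1r_1 .
$$
In that case the leverage terms contribute $\ell_1(Y_1-Z)$ if $n=1$, and $\ell_nB_n+(\ell_n-\ell_n')(Y_n'-Z)$ otherwise. In all three cases, Lemma 1(i) with $A=M$ gives $[\phi_n]_n\prec M/N$, and (A.5) gives (A.7).

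It remains to count the reversed decisions. By Lemma 1(iii) and (A.3), w.o.p. $a_n\ne a_n'$ implies $S_n\in\mathcal N$ and $|\Psi_n(S_n)|\le N^\varepsilon M/N$. Now $\Psi_n(S_n)=(1+\ell_n(S_n))\Psi_0(S_n)$, where $\Psi_0=x\cdot b_0-Z$ is the full-sample score. So $S_n\in A(b_0)$, where
$$
A(b)=\{s\in\mathcal N:\ |x(s)\cdot b-Z(s)|\le N^\varepsilon M/N\}.
$$
By Lemma 1(ii), w.o.p. $\Psi_0(\gamma_0(t))$ has slope at least $1/2$. Hence (A.2) gives $\mathbb P(S_0\in A(b_0)\mid\mathcal G_0)\prec N^\varepsilon M/N$.

Membership of a point in $A(b)$ is decided by two affine inequalities in $b\in\mathbb R^M$, so $\log\mathbb S\le CM\log N$ for this class. The Vapnik–Chervonenkis inequality with $\alpha=e^{-N^\varepsilon}$ bounds the number of reversals by $O_\prec(M)$. Equation (A.6) completes the induction. ∎

**Lemma 3.** *Let $F_n$ be $\mathcal G_n$-measurable functions with $F_n(S_n)\prec1$, $F_n(y_n)\prec1$, and $\sup_t|F_n(\gamma_n(t))-F_n(y_n)|/|t|\prec M$. Put*
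$$
\xi_n=F_n(S_n)(a_n-a_n'),\qquad\zeta_n=F_n(y_n)\,q_n(0)\,\phi_n(y_n).
$$

*(i) $\mathbb E\xi_n=\mathbb E\zeta_n+O_\prec(\eta M/N)$.*

*(ii) If $\star\in\{\mathrm{loo},\mathrm{mod}\}$ and the $F_n$ are $\mathcal F$-measurable, then*
$$
\mathbb E\Big(\sum_n\xi_n\Big)^2=\mathbb E\sum_n\xi_n^2+\mathbb E\Big(\sum_n\zeta_n\Big)^2+O_\prec(\eta M^2).
$$

*Both statements also hold with $|\xi_n|$ and $|\zeta_n|$ in place of $\xi_n$ and $\zeta_n$.*

**Proof.** By Lemma 1(iii), states outside $\mathcal N$ contribute negligibly.

(i) By Lemma 1(ii), $\Psi_n(\gamma_n(t))$ and $\Psi_n'(\gamma_n(t))$ have slope $1+O_\prec(\eta)$. W.o.p. they have unique zeros $\tau$ and $\tau'$, both $O_\prec(\sigma)$. Along the curve, $a_n-a_n'$ is the signed indicator of the interval from $\tau$ to $\tau'$.

Since $\Psi_n(\gamma_n(\tau'))=\phi_n(\gamma_n(\tau'))$, the mean value theorem and Lemma 2 give
$$
\tau'-\tau=\phi_n(y_n)+O_\prec(\eta M/N).
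$$
On this interval, $F_n(\gamma_n(t))q_n(t)=F_n(y_n)q_n(0)+O_\prec(\eta)$. Now apply (A.2).

(ii) Let $n\ne m$. Apply (3) to both $S_n$ and $S_m$. This expresses $\mathbb E\xi_n\xi_m$ as the expectation of an integral against $q_n(t)q_m(t')\,dt\,dt'$, in which the two states are moved to $\gamma_n(t)$ and $\gamma_m(t')$. The responses are $\mathcal F$-measurable, so they do not change.

By (A.4) and (A.5), moving $S_m$ changes $\Psi_n(\gamma_n(t))$ by
$$
\frac1N\Big\{H(\gamma_n(t),\gamma_m(t'))\big(Y_m-\bar C(\gamma_m(t'))\big)-H(\gamma_n(t),S_m)\big(Y_m-\bar C(S_m)\big)\Big\}+O_\prec\Big(\frac{\eta M}N\Big),
$$
uniformly in $t,t'$. The same formula holds for $\Psi_n'$, with the response used by that run, and with $n$ and $m$ exchanged. These changes are $\prec M/N$. So w.o.p. the integrand vanishes outside the square $|t|,|t'|\le N^\varepsilon\sigma$. As $\varepsilon$ is arbitrary, we absorb the factors $N^\varepsilon$ into $O_\prec$.

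The expression in braces has partial derivatives $\prec M^2$. On the square, the change in $\Psi_n$ is therefore a constant $d\prec M/N$, up to $O_\prec(\eta M/N)$. The corresponding constant for $\Psi_n'$ is $d'=d+\chi_mO_\prec(M/N)$.

Apply the argument of (i) to $\Psi_n+d$ and $\Psi_n'+d'$. It produces an interval of signed length
$$
\phi_n(y_n)+(\eta+\chi_m)\,O_\prec(M/N).
$$
The slopes are at least $1/2$. Hence, after the move, $a_n-a_n'$ equals the signed indicator of this interval outside a set of $t$ of length $O_\prec(\eta M/N)$. Neither the interval nor the exceptional set depends on $t'$. The same holds for path $m$, so the integral factors:
$$
\mathbb E\xi_n\xi_m=\mathbb E\zeta_n\zeta_m+\mathbb E\big[(\eta+\chi_n+\chi_m)\,O_\prec(M^2/N^2)\big].
$$
Sum over $n\ne m$, using $\sum\chi_n\prec M$, $\sum\zeta_n^2\prec M^2/N$, and $M/N\le\eta$.

The same proofs with unsigned indicators give the statements for absolute values. ∎

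**Proof of Theorem 1.** Call a function $f$ of the date-$i$ state *regular* if $f\lesssim1$ and, when $i<I$, $f(\gamma(y,t))-f(y)\lesssim M|t|$. By Assumption 2(c), $Qu$ is regular whenever $u\lesssim M$ and $Qu\lesssim1$.

For regular $f$, we have $x(s)\cdot\Lambda f=\langle f\,e\,H(y,s)\rangle_i$. The definition of $\rho$ and Assumption 3 then give
$$
x\cdot\Lambda f\lesssim\rho M,\qquad Q(x\cdot\Lambda f)\lesssim\rho,\qquad\rho\le C .
$$
Thus $T$ preserves regularity, and $\pi^{[i]}$ and $f^{[i]}$ are regular. By induction, $f^{[i]}-\pi^{[i]}\lesssim\rho$ and $\mathcal L^{[i]}f\lesssim\rho M$. Also, $QH(y,\cdot)$ is regular after division by a fixed power of $W(y)$. Inserting these facts in (4) proves the bounds on the constants in (ii).

**(i)** Put
$$
W_n^{[i]}=\prod_{j\ge i}W(S_n^{[j]}),\qquad\Sigma_p^{[i]}=\sum_n\big(W_n^{[i]}\big)^p\,1\{B_n^{[i]}\ne0\}.
$$
We show by backward induction that $\|\Sigma_p^{[i]}\|_2\le C_pM$ for all $p$. This implies (i), by exchangeability and the bound $|B_n^{[i]}|\le C(W_n^{[i]})^C$. The claim is trivial at date $I$.

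Split the conditional second moment into squared mean and variance, and use Assumption 3. For some $p'$ and every $y\in\Gamma$, this gives
$$
\mathbb E\big[(x(y)\cdot w)^2\mid\mathcal F\big]^{1/2}\le CW(y)^C\big(M+\Sigma_{p'}^{[i+1]}\big). \tag{A.8}
$$
Take $F_n(s)=(W(s)W_n^{[i+1]})^p$ in Lemma 3. Given $\mathcal F$, the vector $w$ is independent of the points $y_n$. So (A.7), (A.8), and Minkowski's inequality give
$$
\Big\|\sum_n|\zeta_n|\Big\|_2\le C\,\Big\|\Big(\frac1N\sum_n\omega_n\Big)\big(M+\Sigma_{p'}^{[i+1]}\big)\Big\|_2+O_\prec(\eta M),
$$
where the $\omega_n=(W(y_n)W_n^{[i+1]})^C$ are i.i.d. Their average is $O(1)+O_\prec(N^{-1/2})$, and $\Sigma_{p'}^{[i+1]}\prec M$ by Lemma 2. The right side is therefore $O(M)$ by induction.

Lemma 3(i) with exponent $2p$, followed by Lemma 3(ii), now gives
$$
\mathbb E\sum_n\xi_n^2\le CM,\qquad\Big\|\sum_n|\xi_n|\Big\|_2\le CM. \tag{A.9}
$$
By (A.6), $\Sigma_p^{[i]}\le\sum_n|\xi_n|+\sum_nF_n(S_n)\chi_n$. Conditional on $\mathcal F$, the last sum has $L^2$ norm at most $C\Sigma_{p''}^{[i+1]}$ for some $p''$. This completes the induction.

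**(ii), for loo and mod.** Let $f$ be regular, and take $F_n=f\cdot(Y_n-Z)$. By (A.6),
$$
\sum_nf(S_n)B_n^{[i]}=\sum_n\xi_n+\sum_n(\bar af)(S_n)B_n+R, \tag{A.10}
$$
where $R=\sum_nf(S_n)(a_n'-\bar a(S_n))B_n$. Since $B_n$ is $\mathcal G_n$-measurable, Lemmas 1(iii) and 2 give $\mathbb E|R|\prec\sigma M$ and $R\prec M$.

In the next two averages, replace $Y_n$ by $\bar Y_n$ using Lemma 1(iii), and apply Rosenthal's inequality to the resulting i.i.d. sums:
$$
\begin{aligned}
\frac1N\sum_nF_n(y_n)q_n(0)\,h(y_n)\big(Y_n-Z(y_n)\big)&=\langle fhe^2\rangle_i+O_\prec(M\sigma),\\
\frac1N\sum_nF_n(y_n)q_n(0)\,x(y_n)&=\Lambda f+O_\prec(\sqrt M\sigma).
\end{aligned} \tag{A.11}
$$
Together with (A.7) and $|w|\prec M^{3/2}$, these give
$$
\sum_n\zeta_n=\langle fhe^2\rangle_i+\Lambda f\cdot w+O_\prec(\eta M). \tag{A.12}
$$
Take expectations in (A.10), use Lemma 3(i), and condition on $\mathcal F$. For loo, we obtain
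$$
\mathbb E\sum_nf(S_n^{[i]})B_n^{[i]}=\langle fhe^2\rangle_i+\mathbb E\sum_n(Tf)(S_n^{[i+1]})B_n^{[i+1]}+O_\prec(\eta M).
$$
For mod, $w=0$ and $Tf$ is replaced by $Q(\bar af)$. Iterating from $f=1$ at date 1 proves both expansions.

**(ii), for two.** Let $A\prec1$ and a regular function $f$ both depend on path 1 and its auxiliary points, with nonrandom regularity constants. We claim that
$$
\mathbb E\Big[A\sum_{n\ge2}f(S_n^{[i]})B_n^{[i]}\Big]=\mathbb E\big[A\,(\mathcal L^{[i]}f)_1\big]+O_\prec(\eta M), \tag{A.13}
$$
where the subscript means evaluation on path 1. Both sides vanish at date $I$.

For $n\ge2$, the pair $(A,f)$ is $\mathcal G_n$-measurable. So (A.10) and Lemma 3(i) apply, and the second line of (A.11) holds conditionally on path 1. By (A.7), the left side of (A.13) equals
$$
\mathbb E\Big[A\sum_{n\ge2}(Tf)(S_n^{[i+1]})B_n\Big]+\mathbb E\big[A\,\Lambda f\cdot(x_1r_1-x_0r_0)\big]+O_\prec(\eta M).
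$$
Replacing $r_0,r_1$ by $e_0,e_1$ costs $O_\prec(M\sigma)$, by Lemma 1(iii). The term with $x_0e_0$ then vanishes, because path 0 is independent of $(A,f)$ and $\mathbb E[xe]=0$. Backward induction proves (A.13).

Now consider path 1. Lemma 3(i) with $F_1=1$ and absolute values, applied at each date, gives $\mathbb P(B_1^{[j]}\ne0)\prec M/N$. Put $A=\pi^{[i]}(y_1)\,q_1(0)\,(\bar Y_1-Z(y_1))$. Equations (A.6) and (A.7), with Lemmas 1(iii) and 3(i), give
$$
N\,\mathbb E\big[\pi^{[i]}(S_1^{[i]})B_1^{[i]}-\pi^{[i+1]}(S_1^{[i+1]})B_1^{[i+1]}\big]=\langle\pi^{[i]}he^2\rangle_i+\mathbb E[A\,x(y_1)\cdot w]+O_\prec(\eta M).
$$
The contribution of $x_0r_0$ to the middle term is $O_\prec(M\sigma)$, as before. Conditioning the remaining summands on $\mathcal G_m$ turns them into
$$
\mathbb E\Big[A\sum_{m\ge2}\big(QH(y_1,\cdot)\big)(S_m^{[i+1]})\,B_m\Big].
$$
By (A.13) at date $i+1$, this equals $\langle\pi^{[i]}e\,\mathcal L^{[i+1]}[QH(y,\cdot)]\rangle_i+O_\prec(\eta M)$. Summing over $i$ yields $\kappa_{\mathrm{two}}$.

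**(iii)** Use (A.10) with $f=\pi^{[i]}$. Denote its left side by $X_i$, and put $k_i=\langle\pi^{[i]}he^2\rangle_i$. We treat its three terms in turn.

First, $\mathbb ER^2\prec\sigma M^2$.

Second, given $\mathcal F$, the middle sum has mean $X_{i+1}$ and variance at most $\sum_nB_n^2$. The latter has expectation $O(M)$ by the proof of (i).

Third, the definition of $\rho$ gives $|\Lambda f\cdot w|^2\le\rho^2\langle(x\cdot w)^2\rangle_i$, with $w$ held fixed inside the brackets. So $\|\Lambda f\cdot w\|_2\le C\rho M$ by (A.8). Both parts of Lemma 3, with (A.9) and (A.12), then give
$$
\begin{aligned}
\mathbb E\Big(\sum_n\xi_n-k_i\Big)^2&=\mathbb E\sum_n\xi_n^2+\mathbb E\Big(\sum_n\zeta_n-k_i\Big)^2+O_\prec(\eta M^2)\\
&\le C(M+\rho^2M^2)+O_\prec(\eta M^2).
\end{aligned}
$$
Hence $\|X_i-X_{i+1}-k_i\|_2\le C(\sqrt M+\rho M+N^\varepsilon\sqrt\eta\,M)$. Sum over $i$, using $X_1=N\hat B_\star$ and $X_I=0$. ∎

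## Appendix B. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** (i) Let $Z^{\max}=\max_j|Z^{[j]}|$. We show that, for lsm, loo, and mod, the fraction of paths with $Y_n^{[i]}\ne\bar Y_n^{[i]}$ tends to zero almost surely. Assume this at date $i+1$.

The variables $|x|^2$ and $|x|Z^{\max}$ are integrable. The strong law and truncation therefore give
$$
\frac1N\sum_n|x_n|\,|Y_n-\bar Y_n|\to0,\qquad\frac1N\max_n\big(|x_n|^2+|x_n|Z_n^{\max}\big)\to0 .
$$
It follows that $\max_n|b_n-\beta|\to0$ and $\max_n\ell_n(S_n)\to0$. For any $\varepsilon$ and all large $N$, a decision can thus differ from $\bar a(S_n)$ only if $S_n\in\mathcal E$ and $|g(S_n)|\le\varepsilon(|x_n|+Z_n^{\max})$. The limiting frequency of this event tends to zero with $\varepsilon$. This completes the induction, and the Cauchy–Schwarz inequality gives convergence in $L^1$.

(ii) Take $I=2$, $x=1$, and unrestricted exercise. Let $S^{[1]}$ be uniform on $[0,1]$, let $S^{[2]}$ be an independent standard normal, and set $Z^{[1]}=s^{1/\alpha}$ and $Z^{[2]}=s$. Then $\bar C=0$ for every basis, so the assumptions of WLC hold. The algorithms loo and mod coincide, and (2) shows that $B_n^{[1]}\ge0$.

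The event $\{Z_n^{[1]}\le N^{-1/2},\ Z_n^{[2]}\ge2\}$ has probability of order $N^{-\alpha/2}$. On it, $B_n^{[1]}\ge1$ whenever
$$
Z_n^{[1]}-\tfrac1{N-1}\le b_n<Z_n^{[1]} .
$$
The variable $b_n$ is independent of path $n$ and is centered normal with variance $1/(N-1)$. This last event therefore has conditional probability of order $N^{-1/2}$. ∎

**Proof of Corollary 1.** *The optimal rule.* By backward induction, the value function $V_*^{[i]}$ is bounded, nonincreasing, and $e^{-rt_i}$-Lipschitz, with $V_*^{[i]}(0+)=Ke^{-rt_i}$. Its slope cannot equal $-e^{-rt_i}$ almost everywhere, because it is bounded. Lognormal averaging then shows that $C_*^{[i]}$ is smooth, with derivative strictly above $-e^{-rt_i}$.

So $C_*-Z$ has positive derivative on $(0,K)$. It is negative at $0+$ because $r>0$, and it is positive at $K$. Its only zero in $(0,K)$ is $s_i^*$.

*Kernel bounds.* Use the coordinate $u=F_i(s)$. Let $\Pi$ be the projection on the cosine basis, and $\Pi^{\sin}$ the projection on $\sin k\pi u$, $1\le k<M$. Their kernels are
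$$
\mathcal K(u,v)=D_M(u-v)\pm D_M(u+v),\qquad D_M(z)=\frac{\sin((M-\frac12)\pi z)}{2\sin(\pi z/2)} .
$$
Let $J\subset(0,1)$ be a compact interval, and $J'\subset(0,1)$ a compact neighborhood of it. For $u\in J$ and $k=0,1$,
$$
h=M+O(1),\qquad|\partial_u^k\mathcal K(u,v)|\le CM^k\min\big(M,|u-v|^{-1}\big). \tag{B.1}
$$
Consequently,
$$
\sup_{u\in J}\Big|\int\partial_u^k\mathcal K(u,v)F(v)\,dv\Big|\le CM^k\big(\|F\|_{L^1}+\|F\|_{C^1(J')}\big). \tag{B.2}
$$
To see this, fix $u$. Subtract from $F$ the multiple of $1$ (for cosines) or of $\sin\pi v$ (for sines) that agrees with $F$ at $u$. The projection reproduces the subtracted function. The remainder vanishes linearly at $u$, which cancels the singularity in (B.1).

*The population rule.* Put $m_M(s)=\mathbb E[\bar Y^{[i+1]}\mid S^{[i]}=s]$, so that $\bar C=\Pi m_M$. Let $\|\cdot\|_{BV}$ be the supremum norm plus the total variation. We show by backward induction that $m_M\to C_*$ in this norm and locally in $C^2$. At $i=I-1$ the two functions are equal.

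Assume the claim at date $i$. By the Dirichlet–Jordan theorem, cosine partial sums are bounded by $C\|\cdot\|_{BV}$ and converge uniformly for continuous functions of bounded variation. Hence $\bar C\to C_*$ uniformly.

Integration by parts gives $\bar C'=\Pi^{\sin}m_M'$. Apply (B.2) with $k=0$, approximating $C_*'$ in $L^1$ by smooth compactly supported functions that agree with it on $J'$. This shows that $\bar C'\to C_*'$ locally uniformly. With $k=1$, (B.2) gives $\bar C''=O(M)$ locally.

For small $c$ and large $M$, the band is therefore a single interval near $s_i^*$, on which $g'$ is bounded below. The population rule exercises below a threshold $y_M\to s_i^*$. Its value at date $i$, minus $V_*^{[i]}$, is
$$
(m_M-C_*)1\{s\ge y_M\}+(C_*-Z)\big(1\{s\ge y_M\}-1\{s\ge s_i^*\}\big).
$$
This tends to zero in $\|\cdot\|_{BV}$, because $C_*-Z$ is smooth near $s_i^*$ and vanishes there. Lognormal averaging contracts this norm and turns uniform convergence into local $C^2$ convergence. This proves the claim at date $i-1$.

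*The assumptions.* Take $W=1$, $\gamma=g^{-1}$, and $\lambda$ the point mass at $y_M$. Let $q$ be the backward density divided by $g'$. In log-prices, the backward law is Gaussian with fixed variance and affine mean. Its density in $u$ is thus bounded in $C^1(J')$, uniformly in $s'$, and Assumption 2(c) holds.

The remaining parts of Assumptions 1 and 2 follow from the preceding step and $|\partial_u^kx|\le CM^{k+1/2}$. In Assumption 3, the first bound is (B.2) and the second follows from (B.1).

*The limit.* By Bayes' formula, in the price coordinate,
$$
\langle F\rangle_i=\frac{p_i(y_M)}{g'(y_M)}\,\mathbb E[F\mid S^{[i]}=y_M].
$$
Since $m_M(y_M)-Z(y_M)\to0$, we have $\rho\to0$. All thresholds converge, and the forward and backward transition laws have continuous densities. Bounded convergence and $h(y_M)/M\to1$ then give $\kappa_{\mathrm{mod}}/M\to\kappa_*$.

The term $i=1$ of $\kappa_*$ is positive, because the later cash flow is zero with positive probability and positive with positive probability. Theorem 1(ii) and (iii) complete the proof. ∎
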